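# The Exact Cost of Learning in Partially Observed Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that sees only noisy outputs of an unknown linear system must disturb the system to learn how to regulate it. For linear-quadratic-Gaussian (LQG) control, we determine the smallest achievable regret, including its leading constant. At almost every system, the local minimax regret over $T$ rounds is $(2m\sqrt{\ell}+o(1))\sqrt T$. Here $m$ is the number of inputs, and $\ell$ is the value of a semidefinite program that distributes probing energy across frequencies. The lower bound holds at every stabilizable and observable system, even when the noise covariances are known. It excludes logarithmic regret whenever the optimal input is not identically zero. Given a stabilizing controller, a policy based on sinusoidal probes and two linear regressions attains the constant. Every policy that attains it must spend half of its regret on exploration with an optimal spectrum. A flat exploration spectrum can be worse by an arbitrarily large factor.

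## 1. Introduction

### 1.1 Overview of the problem

Operators of industrial processes rarely measure the full state of the process they regulate. They estimate the state from sensor readings and choose inputs using a fitted model. To improve the model, they add test signals to those inputs. These tests degrade performance while they run, so the operator must decide how much to spend on them and which signals to use.

Ordinary operation also produces data. It reveals some features of the model at no extra cost and leaves others undetermined. A test is worth its cost only if it measures features that ordinary operation misses and that affect the choice of controller.

We study this decision in online LQG control. Regret of order $\sqrt T$ is achievable, and polylogarithmic regret is achievable under an excitation condition on the benchmark controller. Ziemann and Sandberg (2022) note that it is not known when the optimal controller satisfies that condition. They also point to the large gap in our understanding of how optimal regret depends on the system. We ask at which systems logarithmic regret is possible, and what the optimal regret is when it is not.

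### 1.2 Related Literature

With a fully observed $n$-dimensional state, Simchowitz and Foster (2020) show that white-noise exploration achieves the optimal order $m\sqrt{nT}$, up to logarithms and system-dependent factors. Their lower bound uses perturbations that preserve the closed loop, an obstruction studied earlier by Polderman (1986). We apply these perturbations to the Kalman predictor. Liu (2026a) studies the boundary between logarithmic and square-root regret in structured, fully observed systems.

Under partial observation, Mania et al. (2019) bound the loss of certainty-equivalent control, and Simchowitz et al. (2020) obtain $\widetilde O(\sqrt T)$ regret. Lale et al. (2020) obtain polylogarithmic regret against persistently exciting controllers. Ziemann and Sandberg (2022) prove $\Omega(\sqrt T)$ bounds for a particular class of partially observed systems using the van Trees inequality (Gill and Levit 1995). Liu (2026b) classifies the order of minimax regret on compact, affinely parameterized families. These results determine rates. Our lower bound applies around every system, and at almost every system we match its constant.

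Input design chooses a spectrum for system identification. Designs with finitely many sinusoids and their semidefinite formulations are classical (Goodwin and Payne 1977, Jansson and Hjalmarsson 2005). Bombois et al. (2006) minimize the cost of such experiments, and Wagenmaker et al. (2021) design inputs for a downstream control task. Colin et al. (2022) use an approximate regret model to argue that exploration should take place early. We work with the actual regret and bound it over all adaptive policies.

Zuo and Qin (2025) study static experiments under a small opportunity-cost budget. They project onto the directions that zero-cost actions leave uninformed and value other actions by their information per unit cost. We use this projection, together with their variational and compactness argument for limiting spending shares. A regret lower bound needs a further step, because the errors of an adaptive controller can themselves be informative. We separate the input into a fitted constant feedback and a residual. This parallels the role of price dispersion in Keskin and Zeevi (2014).

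### 1.3 Contributions

First, we determine *the optimal regret of LQG control to leading order*. Theorem 1 gives the constant at almost every system and the corresponding lower bound at every system. Corollary 1 shows that logarithmic regret is impossible near any system whose optimal input is not identically zero.

Second, we give *one policy that attains the constant without knowing the system*. It needs the horizon, the state dimension, and a stabilizing controller. It does not need the noise covariances. Theorem 2 bounds its expected regret uniformly on compact sets.

Third, we characterize *how an optimal policy must explore*. Theorem 3 bounds regret in terms of the energy and spectrum of a policy's exploration. Under partial observation the spectrum matters, and Section 6 shows that the penalty for a flat spectrum is unbounded.

## 2. Online Control from Noisy Outputs

### 2.1 Linear-Gaussian Environment

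The state $s_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$, and output $y_t\in\mathbb R^p$ satisfy
$$s_{t+1}=As_t+Bu_t+w_t,\qquad y_t=Cs_t+\varepsilon_t,\qquad t=0,\dots,T-1.$$
The noises are independent centered Gaussian vectors with fixed covariances $\Sigma_w,\Sigma_\varepsilon\succ0$. The unknown parameter $\theta=(A,B,C)$ lies in the open set $\Theta$ on which $(A,B)$ is stabilizable and $(C,A)$ is observable.

A policy chooses $u_t$ from $y_0,\dots,y_t$, its past inputs, and its own randomization. It pays $\|y_t\|_Q^2+\|u_t\|_R^2$, where $\|a\|_Q^2=a^*Qa$. The matrices $Q,R\succ0$, the dimension $n$, and the horizon $T$ are known.

### 2.2 The Predictor and the Optimal Controller

Let $\Pi$ be the stabilizing solution of
$$\Pi=A\Xi A^\top+\Sigma_w,\qquad \Xi=\Pi-\Pi C^\top\Sigma^{-1}C\Pi,\qquad \Sigma=C\Pi C^\top+\Sigma_\varepsilon .$$
Put $L=A\Pi C^\top\Sigma^{-1}$ and $\Phi=A-LC$. The matrix $\Phi$ is stable, meaning that its spectral radius is below one. As in Ziemann and Sandberg (2022), we take $s_0\sim\mathcal N(0,\Pi)$, so the Kalman predictor is time invariant:
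$$x_0=0,\qquad f_t=\Phi x_t+Ly_t,\qquad x_{t+1}=f_t+Bu_t,\qquad y_t=Cx_t+e_t. \tag{1}$$
Under every policy, the innovation $e_t\sim\mathcal N(0,\Sigma)$ is independent of the past. We call $f_t$ the drift.

Let $P\succ0$ be the stabilizing solution of
$$P=C^\top QC+A^\top PUA,\qquad U=I+BK,\qquad K=-H^{-1}B^\top P,\qquad H=R+B^\top PB.$$
The matrix $U=(I+BR^{-1}B^\top P)^{-1}$ is invertible, and $UA$ is stable. The optimal input is $Kf_t$. In terms of the deviation $v_t=u_t-Kf_t$,
$$f_t=Ax_t+Le_t,\qquad x_{t+1}=Uf_t+Bv_t. \tag{2}$$
Let $Z$ and $X=UZU^\top$ be the stationary covariances of $f_t$ and $x_t$ when $v\equiv0$.

**Definition 1 (Regularity).** A system $\theta\in\Theta$ is *regular* if $X\succ0$.

These formulas apply to any predictor model $\beta=(\Phi,L,B,C)$ with innovation covariance $\Sigma$, on setting $A=\Phi+LC$. We call such a model regular if $\Phi$ is stable, $\Sigma\succ0$, $(A,B,C)\in\Theta$, and $X\succ0$. Regularity is an open condition and is preserved by changes of state basis.

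### 2.3 Regret and the Local Minimax Criterion

The optimal average cost is $J^\star=\operatorname{tr}\{(Q+L^\top PUL)\Sigma\}$. Define
$$\operatorname{Reg}_T(\pi,\theta)=\mathbb E\sum_{t<T}\left(\|y_t\|_Q^2+\|u_t\|_R^2\right)-TJ^\star .$$
Completing the square gives $\|u_t\|_R^2+\|x_{t+1}\|_P^2=\|v_t\|_H^2+f_t^\top PUf_t$. For a policy with finite expected cost, taking expectations and summing gives
$$\operatorname{Reg}_T(\pi,\theta)=\mathbb E\sum_{t<T}\|v_t\|_H^2-\mathbb E\|x_T\|_P^2. \tag{3}$$
The local minimax regret is
$$\mathcal R_T(\theta)=\inf_\pi\ \sup_{\|\theta'-\theta\|\le T^{-1/6}}\operatorname{Reg}_T(\pi,\theta').$$
The policy in this infimum may know $\theta$, $\Sigma_w$, and $\Sigma_\varepsilon$. Our results hold equally for any radii that tend to zero more slowly than $T^{-1/5}$.

## 3. The Oracle Design for Exploration

We first identify the parameter directions that optimal operation leaves unobserved. We then choose the probing spectrum that measures them at the lowest cost.

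### 3.1 Free and Costly Directions

Let $F(q)=C(qI-\Phi)^{-1}$, where $q$ is the forward shift. Fix the observed data and perturb $\beta$ in a direction $h=(\dot\Phi,\dot L,\dot B,\dot C)$. The derivative of the prediction $Cx_t$ is
$$\psi_t(h)=\dot Cx_t+\big[F(q)(\dot\Phi x+\dot Ly+\dot Bu)\big]_t. \tag{4}$$
For $G\in\mathbb R^{n\times n}$ and $\Delta\in\mathbb R^{n\times m}$, define
$$h^G=(G\Phi-\Phi G,\ GL,\ GB,\ -CG),\qquad h_\Delta=(-\Delta K\Phi,\ -\Delta KL,\ \Delta,\ 0).$$
The direction $h^G$ is an infinitesimal change of basis. For the other direction, $\psi(h_\Delta)=F(q)\Delta v$, so it is visible only when the input deviates from the optimum.

**Lemma 1 (Unobserved directions).** *For a regular model operated with $v\equiv0$, we have $\psi(h)\equiv0$ almost surely if and only if $h=h^G+h_\Delta$ for some $(G,\Delta)$. This representation is unique.*

*Proof.* See Appendix A.1.

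Let $\mathcal N$ be the orthogonal complement of these directions. Optimal operation supplies information about $\mathcal N$ at no cost.

To describe how $\Delta$ affects the controller, take a small $W\in\mathbb R^{n\times n}$ and define
$$\Gamma=I-\Delta K+W,\qquad \beta(\Delta,W)=(\Gamma\Phi,\ \Gamma L,\ B+\Delta,\ C). \tag{5}$$
Thus $\beta(\Delta,0)=\beta+h_\Delta$. If $K'$ is the optimal gain of $\beta(\Delta,W)$ and $x_t$ is its predictor state, its optimal input is $k(\Delta,W)(\Phi x_t+Ly_t)$, where $k=K'\Gamma$.

**Lemma 2 (Controller sensitivity).** *The map $k$ is smooth near zero, and $k(0,0)=K$. Its derivative at zero in direction $(\Delta,0)$ is $-H^{-1}\Delta^\top PU$.*

*Proof.* See Appendix A.2.

Put $\Lambda=PUZ^{1/2}$, so that $\Lambda\Lambda^\top=PXP$. To leading order, a model error $h_\Delta$ costs $\|H^{-1/2}\Delta^\top\Lambda\|_F^2$ per round.

### 3.2 The Design Value

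For a finite measure $\nu$ on $[0,\pi]$, define
$$M(\nu)=\int\operatorname{Re}\{F(e^{\mathrm i\omega})^*\Sigma^{-1}F(e^{\mathrm i\omega})\}\,\nu(d\omega),$$
$$\Psi(\nu)=\sup_{D\in\mathbb R^{n\times n}}\left\{2\operatorname{tr}(D^\top\Lambda)-\operatorname{tr}(D^\top M(\nu)D)\right\}. \tag{6}$$
When $M(\nu)\succ0$, this equals $\operatorname{tr}\{PXP\,M(\nu)^{-1}\}$. A probability measure $\nu$ specifies the share of probing cost spent at each frequency. The design value is
$$\ell=\ell(\theta)=\min\{\Psi(\nu):\ \nu\text{ is a probability measure on }[0,\pi]\}. \tag{7}$$
It does not depend on the state basis.

**Proposition 1 (Properties of the design).**

1. *The minimum in (7) is finite, is attained with at most $n+1$ frequencies, and is the value of a semidefinite program.*
2. *We have $\ell>0$ if and only if $L\ne0$.*
3. *On compact sets of regular models, $\ell$ is continuous and optimal matrices $M(\nu)$ are uniformly positive definite.*
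4. *Regular systems form an open subset of $\Theta$ of full Lebesgue measure.*

*Proof.* See Appendix A.3.

### 3.3 The Optimal Regret Constant

**Theorem 1 (Exact local minimax regret).** *Every $\theta\in\Theta$ satisfies $\liminf_T\mathcal R_T(\theta)/\sqrt T\ge2m\sqrt{\ell(\theta)}$. If $\theta$ is regular, then*
$$\lim_{T\to\infty}\frac{\mathcal R_T(\theta)}{\sqrt T}=2m\sqrt{\ell(\theta)}.$$

*Proof.* See Section 5, which combines Theorems 2 and 3.

The constant has a simple interpretation. Suppose a policy spends $a\sqrt T$ on probes with spectrum $\nu$, divided equally among $m$ input channels. The remaining model error then costs about $m^2\Psi(\nu)\sqrt T/a$ over the horizon. Minimizing the sum over $a$ and $\nu$ gives the constant.

**Corollary 1 (No logarithmic regret).** *If the optimal input at $\theta\in\Theta$ is not identically zero, no policy has regret $o(\sqrt T)$ uniformly on a neighborhood of $\theta$.*

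*Proof.* If $L=0$, then (2) with $v\equiv0$ gives $f_t=0$ and $u_t=0$ for all $t$. Hence $L\ne0$, and so $\ell>0$. ∎

## 4. Estimating the System and Running the Design

The policy is given a linear controller
$$c_{t+1}=A_0c_t+B_0y_t,\qquad u_t=C_0c_t+D_0y_t$$
that internally stabilizes the system. For a stable system, the zero controller suffices. Unobservable modes of $(C_0,A_0)$ are closed-loop modes, so we can choose $L_0$ with $A_0-L_0C_0$ stable. To excite this controller with a signal $\eta_t$, we add $\eta_t$ to $u_t$ and $L_0\eta_t$ to $c_{t+1}$.

Write $z_t=(y_t,u_t)$. Tildes and hats denote quantities computed from the first and second fitted models. Each fitted predictor (1) is run over the recorded data from time zero. Let $\iota_i$ denote the $i$th coordinate vector.

**Algorithm 1 (Pilot, probe, and commit).** Set $N_1=\lceil T^{9/20}\rceil$ and $N_2=\lceil T^{2/3}\rceil$.

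1. **Pilot.** For $N_1$ rounds, excite the stabilizing controller with independent standard Gaussian vectors. Regress $y_t$ on the preceding $\lceil\log^2T\rceil$ values of $z$. Let $\widetilde\Sigma$ be the residual covariance, and obtain $\widetilde\beta$ from the realization formulas in Appendix B.1.
2. **Design.** Solve (7) for the pilot model. Let the solution put weight $\nu_j$ on frequency $\omega_j$, for $j\le n+1$.
3. **Probe.** Apply $u_t=\widetilde K\widetilde f_t+\eta_t$. For every $i\le m$ and $j\le n+1$, use two blocks of $N_2$ rounds. At step $s$ of these two blocks, the probes are respectively
$$\alpha_j\cos(\omega_js)\widetilde H^{-1/2}\iota_i\quad\text{and}\quad\alpha_j\sin(\omega_js)\widetilde H^{-1/2}\iota_i,\qquad \alpha_j^2=\nu_j\sqrt{\widetilde\ell\,T}\big/N_2 .$$
4. **Refit.** Compute (4) for the pilot model, starting its filter $\widetilde F$ at rest on the first probing round. Over the probing rounds, minimize
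$$\sum_t\big\|y_t-\widetilde C\widetilde x_t-\widetilde\psi_t(\widetilde h_\Delta+h)\big\|_{\widetilde\Sigma^{-1}}^2$$
over $\Delta\in\mathbb R^{n\times m}$ and $h\in\widetilde{\mathcal N}$. Set $\widehat\beta=\widetilde\beta+\widetilde h_{\widehat\Delta}+\widehat h$.
5. **Commit.** Apply $u_t=\widehat K\widehat f_t$ on all remaining rounds.

If a step is undefined, a fitted model is not regular, or a proposed input would make $\|z_t\|>T$, the policy falls back. It restarts the stabilizing controller from zero and runs it without excitation until the end.

**Theorem 2 (Attainability).** *Let $\mathcal C$ be a compact set of regular systems, each stabilized by the given controller. Algorithm 1, which does not use $\mathcal C$, satisfies*
$$\limsup_{T\to\infty}\ \sup_{\theta\in\mathcal C}\left\{\frac{\operatorname{Reg}_T(\pi,\theta)}{\sqrt T}-2m\sqrt{\ell(\theta)}\right\}\le0.$$

*Proof.* See Appendix B.

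The probing phase is much longer than $\sqrt T$ rounds, so it estimates the free directions with negligible error. It is also short enough that the pilot controller's errors add only $o(\sqrt T)$ regret.

## 5. Minimax Sharpness and the Spectrum of Exploration

A general policy has no designated probing signal, so we extract one from its inputs. Fix $\theta$ and run its predictor on the observed data, producing drifts $\bar f_t$. Let $\bar k$ be the least-squares gain of $u_t$ on $\bar f_t$ within a ball of radius $O(T^{-1/5})$ around $K$. The *exploration residual* is $r_t=u_t-\bar k\bar f_t$. Its normalized spectrum is
$$\mu_T(d\omega)=\frac1{\pi\sqrt T}\,\mathbb E\Big\|\sum_{t<T'}r_te^{-\mathrm i\omega t}\Big\|_H^2d\omega,\qquad\omega\in[0,\pi].$$
Appendix C specifies the ball, the cutoff $T'\in[T-T^{1/4},T]$, and the prior over systems included in this expectation. By Parseval's identity, $\mu_T$ has mass $T^{-1/2}\mathbb E\sum_{t<T'}\|r_t\|_H^2$.

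**Theorem 3 (Spectral lower bound).** *Fix $\theta\in\Theta$ with $L\ne0$. There are priors supported within distance $O(T^{-1/5})$ of $\theta$ with the following property. Consider policies whose prior-averaged regret $\overline{\operatorname{Reg}}_T$ is at most $O(\sqrt T)$ along a sequence of horizons. Then the masses of $\mu_T$ are bounded. Along any subsequence on which $\mu_T$ converges weakly to $a\nu$, with $\nu$ a probability measure, we have $a>0$ and*
$$\liminf\frac{\overline{\operatorname{Reg}}_T}{\sqrt T}\ \ge\ a+\frac{m^2\Psi(\nu)}a\ \ge\ 2m\sqrt{\Psi(\nu)}. \tag{8}$$

*Proof.* See Appendix C.

*Proof of Theorem 1.* Suppose $L\ne0$ and the lower limit is not $+\infty$. Choose horizons and policies that attain it. Bounded measures on $[0,\pi]$ have a weakly convergent subsequence, so (8) and $\Psi(\nu)\ge\ell$ give the lower bound. If $L=0$, the claimed bound is zero and follows from (EC.6). For the upper bound, the optimal controller of a regular $\theta$ stabilizes a compact neighborhood of regular systems. Apply Theorem 2 there and use the continuity of $\ell$. ∎

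**Corollary 2 (Structure of optimal policies).** *Suppose $L\ne0$ and a sequence of policies has worst-case regret at most $(2m\sqrt\ell+o(1))\sqrt T$ on the neighborhoods defining $\mathcal R_T(\theta)$. Then the mass of $\mu_T$ converges to $m\sqrt\ell$. After normalization, every weak limit of $\mu_T$ solves (7).*

*Proof.* Every limit $a\nu$ satisfies $a+m^2\Psi(\nu)/a\le2m\sqrt\ell$. This forces $\Psi(\nu)=\ell$ and $a=m\sqrt\ell$. ∎

## 6. A Closed-Form Illustration

An exactly measured state corresponds to $\Phi=0$. The matrix $M(\nu)$ is then the same for all probability measures, so the spectrum is irrelevant. Sensor noise changes this conclusion.

For a scalar system with $A\neq0$, the information at frequency $\omega$ is $C^2/(\Sigma|e^{\mathrm i\omega}-\Phi|^2)$. The unique optimal design uses $\omega=0$ if $\Phi>0$ and $\omega=\pi$ if $\Phi<0$. Therefore
$$\ell=\frac{P^2X\Sigma(1-|\Phi|)^2}{C^2},\qquad \frac{\Psi(\text{uniform})}{\ell}=\frac{1+|\Phi|}{1-|\Phi|}.$$

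Consider the integrator $A=B=C=Q=R=1$. The Riccati equations give $P^2=1+P$, $U=P^{-2}$, and $\Sigma(1-\Phi)^2=\Sigma_w$. It follows that $P^2X=\Sigma_w/\sqrt5$ and
$$\mathcal R_T(\theta)=\big(2\cdot5^{-1/4}\,\Sigma_w+o(1)\big)\sqrt T .$$
This constant does not depend on the sensor noise. In contrast, $(1+\Phi)/(1-\Phi)=\sqrt{1+4\Sigma_\varepsilon/\Sigma_w}$. By (8), any policy whose exploration residual has a flat limiting spectrum has a constant larger by a factor of at least
$$(1+4\Sigma_\varepsilon/\Sigma_w)^{1/4}.$$
This factor is $3$ when $\Sigma_\varepsilon=20\Sigma_w$, and it grows without bound as the sensor degrades.

## 7. Conclusion

At a regular system, optimal LQG operation leaves $nm$ parameter directions unobserved, apart from changes of basis. A frequency design problem gives the cost of measuring them and determines the optimal regret constant.

Some cases remain open. On the measure-zero set where $X$ is singular, we prove only the lower bound. The attaining policy also requires the horizon, the state dimension, and a stabilizing controller.

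# Electronic Companion

Appendix A proves the design results. Appendices B and C prove the upper and lower bounds. Throughout, $\delta=T^{-1/5}$.

A *stable filter* is a causal linear filter whose impulse response decays geometrically, uniformly over the models under discussion. It has bounded gain in both the sup norm and the energy norm $\|a\|_2=(\sum_t\|a_t\|^2)^{1/2}$. We write $[\![a]\!]=(\mathbb E\|a\|_2^2)^{1/2}$.

## A. Proofs for the Oracle Design

### A.1 Proof of Lemma 1

Put $N_x=\dot\Phi+\dot BK\Phi$ and $N_y=\dot L+\dot BKL$. When $v\equiv0$,
$$x_{t+1}=U(\Phi x_t+Ly_t),\qquad \dot x_{t+1}=\Phi\dot x_t+N_xx_t+N_yy_t,\qquad\psi_t(h)=\dot Cx_t+C\dot x_t,$$
with zero initial states. Suppose $\psi(h)\equiv0$ almost surely. Finite output sequences have full support, so $\psi(h)$ vanishes for every sequence $y$.

Let $\mathcal V$ be the reachable subspace of $(x,\dot x)$, with $y$ as input. If $(0,w)\in\mathcal V$, applying zero inputs gives $C\Phi^jw=0$ for all $j$. The pair $(C,\Phi)$ is observable, so $w=0$. Since $X\succ0$, every $x$ is reachable. Hence $\mathcal V$ is the graph of a matrix $G$. Its invariance and the vanishing of $\psi$ give
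$$N_x=GU\Phi-\Phi G,\qquad N_y=GUL,\qquad\dot C=-CG.$$
The direction $h^G$ has these same three matrices. All three therefore vanish for $h-h^G$, which means that $h-h^G=h_\Delta$ for some $\Delta$.

Conversely, $h^G$ gives $\dot x=Gx$ and $\psi=0$, while $\psi(h_\Delta)=F(q)\Delta v=0$. For uniqueness, suppose $h^G+h_\Delta=0$. Then $GUL=0$ and $GU\Phi=\Phi G$, so $G$ annihilates every reachable $x$. Thus $G=0$ and $\Delta=0$. ∎

### A.2 Proof of Lemma 2

Stabilizing Riccati solutions are real-analytic in the system matrices, by the implicit function theorem. The model (5) has state matrix $\Gamma A$ and input matrix $B'=B+\Delta$. Its Riccati equations can be written as
$$Rk+B'^\top P'(\Gamma+B'k)=0,$$
$$P'=C^\top QC+A^\top\{k^\top Rk+(\Gamma+B'k)^\top P'(\Gamma+B'k)\}A.$$
Differentiate at zero in direction $(\Delta,0)$. The derivative of $\Gamma+B'k$ is $B\dot k$. In the second equation, the terms containing $\dot k$ cancel by the first equation. This leaves $\dot P=(UA)^\top\dot P(UA)$, so $\dot P=0$. The first equation now gives $H\dot k+\Delta^\top PU=0$. ∎

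### A.3 Proof of Proposition 1

*Part 1.* Formula (6) makes $\Psi$ lower semicontinuous on the weakly compact set of probability measures, so its minimum is attained. The uniform measure gives $M=\sum_{j\ge0}(\Phi^j)^\top C^\top\Sigma^{-1}C\Phi^j\succ0$, so the minimum is finite.

Write $\chi(q)=\det(qI-\Phi)=\sum_{j\le n}\chi_jq^j$ and $F(q)=\chi(q)^{-1}\sum_{j<n}F_jq^j$. Define $\gamma_j=\int\cos(j\omega)|\chi(e^{\mathrm i\omega})|^{-2}\nu(d\omega)$ for $0\le j\le n$. Then
$$M(\nu)=\sum_{i,j}\gamma_{|i-j|}F_i^\top\Sigma^{-1}F_j,\qquad\nu([0,\pi])=\sum_{i,j}\gamma_{|i-j|}\chi_i\chi_j .$$
By Carathéodory's theorem, a measure with at most $n+1$ atoms has the same $n+1$ moments. By the Carathéodory–Toeplitz theorem, a real vector $\gamma$ is such a moment vector exactly when $(\gamma_{|i-j|})_{0\le i,j\le n}\succeq0$. Thus (7) minimizes $\operatorname{tr}Y$ subject to this constraint, unit mass, and
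$$\begin{pmatrix}M&\Lambda\\\Lambda^\top&Y\end{pmatrix}\succeq0.$$

*Part 2.* The matrices $M(\nu)$ are uniformly bounded, so $\ell>0$ exactly when $\Lambda\ne0$. Both $P$ and $U$ are invertible, and $Z=0$ exactly when $L=0$.

*Part 3.* On a compact set of regular models, $\ell$ is bounded above and $PXP$ is uniformly positive definite. Hence optimal matrices $M(\nu)$ are uniformly positive definite. The matrix $M(\nu)$ is continuous in the model, uniformly in $\nu$. Evaluating each of two nearby models at the other's optimal design proves continuity of $\ell$.

*Part 4.* The stabilizable and detectable triples form an open connected set. Indeed, one can shrink $A$ to zero within this set and then move $(B,C)$ freely. The function $\det X$ is real-analytic there.

Take $B=0$ and $A=tA_1$, with $A_1$ invertible and $(A_1,\Sigma_wC^\top)$ controllable. Since $\Pi\to\Sigma_w$ as $t\to0$, the pair $(A,L)$ is controllable for small $t>0$. Here $U=I$, so $X\succ0$. Thus $\det X$ is not identically zero, and its zero set has measure zero. ∎

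## B. Proof of Theorem 2

All bounds are uniform over $\mathcal C$, and $\widetilde O$ hides powers of $\log T$. An event is *overwhelming* if its complement has probability $O(T^{-j})$ for every $j$.

We use the Hanson–Wright inequality (Rudelson and Vershynin 2013). For a standard Gaussian vector $\xi$, a square matrix $S$, and a universal $c>0$,
$$\mathbb P\{|\xi^\top S\xi-\operatorname{tr}S|>t\}\le2\exp\left(-c\min\{t^2/\|S\|_F^2,\ t/\|S\|\}\right).$$
Suppose $a_t$ and $b_t$ are scalar outputs, possibly delayed, of stable filters driven by Gaussian white noise. The inequality shows that a sum of $N\ge T^{1/3}$ consecutive products $a_tb_t$ is overwhelmingly within $\sqrt N\log T$ of its mean.

Sections B.1–B.3 analyze the run without the check $\|z_t\|\le T$. Section B.4 restores it.

### B.1 The Pilot

During the pilot, $z$ is a stable filter of $(e,\eta)$. The inverse map is also a stable filter, because $\Phi$ and $A_0-L_0C_0$ are stable. The covariance of the stacked pilot data therefore has eigenvalues bounded above and away from zero. Overwhelmingly, all pilot signals are $O(\log T)$, and then
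$$\sum_{t<N_1}\|v_t\|_H^2=\widetilde O(N_1)=o(\sqrt T). \tag{EC.1}$$

Put $\kappa=\lceil\log^2T\rceil$ and $G_j=C\Phi^{j-1}[L\ \ B]$. For $\kappa\le t<N_1$,
$$y_t=\sum_{j=1}^\kappa G_jz_{t-j}+C\Phi^\kappa x_{t-\kappa}+e_t.$$
The middle term is smaller than every power of $1/T$. Apply Hanson–Wright entrywise. The regression Gram matrix has smallest eigenvalue of order $N_1$, and the cross-product with $e$ is $\widetilde O(\sqrt{N_1})$. Thus all $G_j$ and $\Sigma$ are overwhelmingly estimated with error $\widetilde O(N_1^{-1/2})=O(\delta)$.

We now use the realization of Ho and Kalman (1966). The block matrices $\mathsf H=(G_{i+j-1})_{i,j\le n}$ and $\mathsf H^+=(G_{i+j})_{i,j\le n}$ factor as $\mathcal O\mathcal K$ and $\mathcal O\Phi\mathcal K$. Here $\mathcal O$ is the observability matrix of $(C,\Phi)$, and $\mathcal K$ is the controllability matrix of $(\Phi,[L\ \ B])$. Both have rank $n$, the latter because $X\succ0$.

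Let $\mathsf U\mathsf D\mathsf V^\top$ be the rank-$n$ truncated singular value decomposition of the estimate $\widetilde{\mathsf H}$. Writing $\widetilde{\mathsf H}_{\rm col}$ and $\widetilde{\mathsf H}_{\rm row}$ for its first block column and row, set
$$\widetilde\Phi=\mathsf U^\top\widetilde{\mathsf H}^+\mathsf V\mathsf D^{-1},\qquad[\widetilde L\ \ \widetilde B]=\mathsf U^\top\widetilde{\mathsf H}_{\rm col},\qquad\widetilde C=\widetilde{\mathsf H}_{\rm row}\mathsf V\mathsf D^{-1}.$$
The product $(\mathsf U^\top\mathcal O)(\mathcal K\mathsf V)=\mathsf D+O(\delta)$ has a bounded inverse. Both square factors are bounded, so each has a bounded inverse. Substitution shows that $\widetilde\beta=\beta+O(\delta)$ after changing the true state basis by $\mathsf U^\top\mathcal O$. For large $T$, both models lie in a fixed compact set of regular models.

By Lemma 1 and compactness, $\beta-\widetilde\beta=\widetilde h^G+\widetilde h_{\Delta_0}+h_0$ with $h_0\in\widetilde{\mathcal N}$ and $G,\Delta_0,h_0=O(\delta)$. A further change of the true basis by $I-G$ gives
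$$\beta=\widetilde\beta+\widetilde h_{\Delta_0}+h_0+O(\delta^2). \tag{EC.2}$$
Changes of basis leave $e_t$, $v_t$, $H$, and $\ell$ unchanged. We condition on a pilot satisfying all these bounds and use this basis from now on.

### B.2 Probing and Refitting

Energy norms in this subsection are taken over the probing rounds, whose number is of order $N_2$. Given the pilot, $\eta$ is deterministic and bounded, and $\sum_t\|\eta_t\|_{\widetilde H}^2=m\sqrt{\widetilde\ell T}$. Overwhelmingly, $\|e_t\|\le\log T$ throughout this phase.

*Probing cost.* Put $d_t=x_t-\widetilde x_t$ and $\widetilde e_t=y_t-\widetilde C\widetilde x_t$. Both $d_t$ and $\widetilde e_t-e_t$ are $O(\delta\max_{s<t}\|z_s\|)$. The pilot predictor follows the stable recursion
$$\widetilde x_{t+1}=\widetilde U(\widetilde A\widetilde x_t+\widetilde L\widetilde e_t)+\widetilde B\eta_t.$$
Hence $\max_t\|z_t\|=O(\log T+\delta\max_t\|z_t\|)$, so all signals are $O(\log T)$. It follows that $\|v-\eta\|_2=\widetilde O(\delta\sqrt{N_2})=o(T^{1/4})$. By Proposition 1,
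$$\sum_{\rm probe}\|v_t\|_H^2=(m\sqrt\ell+o(1))\sqrt T. \tag{EC.3}$$

*Linearization.* Write $\beta-\widetilde\beta=(\dot\Phi,\dot L,\dot B,\dot C)$. Then
$$d_{t+1}=\widetilde\Phi d_t+\dot\Phi\widetilde x_t+\dot Ly_t+\dot Bu_t+\dot\Phi d_t,\qquad\widetilde e_t=e_t+\dot C\widetilde x_t+\widetilde Cd_t+\dot Cd_t.$$
The terms $\dot\Phi d_t$ and $\dot Cd_t$ are $\widetilde O(\delta^2)$, and the initial value of $d$ is $\widetilde O(\delta)$. With (EC.2), this gives
$$\widetilde e=\widetilde F(q)\Delta_0\eta+\widetilde\psi(h_0)+e+b,\qquad\|b\|_2=\widetilde O(\delta+\delta^2\sqrt{N_2})=o(1).$$

*The Gram matrix.* Use regression coordinates $(T^{1/4}\Delta,\sqrt{N_2}\,h)$. In each block, $\widetilde F(q)\Delta\eta$ is a steady-state sinusoid plus a geometrically decaying transient. The squared steady-state cosine and sine responses add to a constant. The $\Delta$-block $\mathcal J$ of the weighted Gram matrix is therefore deterministic, with quadratic form
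$$\mathcal J[\Delta]=\sqrt{\widetilde\ell}\,\operatorname{tr}\{\widetilde H^{-1}\Delta^\top\widetilde M(\nu)\Delta\}+o(1)\|\Delta\|_F^2 .$$
It is uniformly positive definite by Proposition 1.

Let $\psi^\star(h)$ be the value of $\widetilde\psi(h)$ when the pilot model's optimal loop starts from zero and is driven by $e$ alone. The actual loop differs through its initial state, $\eta$, and $\widetilde e-e$. Thus
$$\|\widetilde\psi(h)-\psi^\star(h)\|_2=O(T^{1/4})\|h\|.$$
By Lemma 1, the stationary second moment of $\psi^\star_t(h)$ is a positive definite form on $\widetilde{\mathcal N}$. Its kernel in the full parameter space has constant dimension, so compactness makes this bound uniform. Hanson–Wright and $T^{1/4}=o(\sqrt{N_2})$ show that the $h$-block is overwhelmingly bounded and uniformly positive definite.

The inner product of $\psi^\star(h)$ with a deterministic sequence of bounded energy is centered Gaussian with variance $O(\|h\|^2)$. Hence the off-diagonal block is overwhelmingly $O((\log T+T^{1/4})/\sqrt{N_2})=O(T^{-1/12})$.

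*The estimation error.* Let $(\xi_1,\xi_2)$ be the weighted inner products of the normalized regressors with $e$. Given the pilot, $\xi_1$ is centered Gaussian with covariance $\mathcal J+o(1)$. Each coordinate of $(\xi_1,\xi_2)$ is a martingale with conditionally Gaussian increments. Its predictable variation is bounded whenever the Gram matrix is bounded. The exponential supermartingale bound therefore gives $\|(\xi_1,\xi_2)\|\le\log T$ overwhelmingly.

The normalized least-squares error equals the inverse Gram matrix applied to $(\xi_1,\xi_2)+O(\|b\|_2)$. Writing $\Delta=\widehat\Delta-\Delta_0$, we obtain
$$T^{1/4}\Delta=\mathcal J^{-1}\xi_1+o(1),\qquad\widehat h-h_0=\widetilde O(T^{-1/3}). \tag{EC.4}$$
Since $\widetilde h_\Delta-h_\Delta=O(\delta\|\Delta\|)$, equation (EC.2) gives
$$\widehat\beta=\beta+h_\Delta+h',\qquad\Delta=\widetilde O(T^{-1/4}),\qquad h'=\widetilde O(T^{-1/3}).$$

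### B.3 The Committed Controller

Condition on a history satisfying the preceding bounds, and take norms over the remaining rounds. Now put $d_t=\widehat x_t-x_t$. The initial values of $x$ and $d$ are $O(\log T)$. The predictor recursions and Lemma 2 give
$$d_{t+1}=\widehat\Phi d_t+\Delta v_t+O\big(\|h'\|\,\|(x_t,z_t)\|\big),$$
$$v_t=-H^{-1}\Delta^\top PUf_t+O\big((\|h'\|+\|\Delta\|^2)\|(x_t,y_t)\|+\|d_t\|\big).$$
Let $f^\star$ solve (2) with the same innovations, zero initial state, and $v\equiv0$. Its covariance is at most $Z$ at every time. Stability of (2) gives
$$[\![f-f^\star]\!]=O(\log T+[\![v]\!]),\qquad[\![(x,z)]\!]=O(\sqrt T+[\![v]\!]).$$
These quantities are finite because the loop is linear and the horizon is finite. Combining the bounds yields
$$[\![H^{1/2}v]\!]\le\sqrt T\,\|H^{-1/2}\Delta^\top\Lambda\|_F+\widetilde O(T^{1/6})+o(1)[\![v]\!].$$

Absorb the last term, square, and substitute (EC.4). Then average over the good probing histories, dropping their indicator from the nonnegative leading term. Each of the $m$ columns of $(\mathcal J^{-1}\xi_1)\widetilde H^{-1/2}$ has covariance $\{\sqrt{\widetilde\ell}\,\widetilde M(\nu)\}^{-1}+o(1)$. The expected contribution of this phase is therefore at most
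$$\left(\frac{m\operatorname{tr}\{\widetilde P\widetilde X\widetilde P\,\widetilde M(\nu)^{-1}\}}{\sqrt{\widetilde\ell}}+o(1)\right)\sqrt T=(m\sqrt\ell+o(1))\sqrt T. \tag{EC.5}$$

### B.4 Fallback and Total Regret

On the good histories, all steps are defined and $z_t=O(\log T)$ before commitment. After commitment, each $z_t$ is conditionally Gaussian with second moment $O(T)$. It exceeds $T$ in norm with exponentially small probability. Thus the actual run overwhelmingly agrees with the run analyzed above.

In every actual run, $\|z_t\|\le T$ before fallback. The predictor state at fallback is then $O(T)$ by (1). Since the fallback loop is stable and $v$ is a stable filter of $z$,
$$\sum_{t<T}\|v_t\|_H^2=O\Big(T^3+\sum_{t<T}\|e_t\|^2\Big).$$
By Cauchy–Schwarz, the complement of an overwhelming event contributes $o(1)$ to the expectation. Adding (EC.1), (EC.3), and (EC.5), and using (3), proves the theorem. ∎

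## C. Proof of Theorem 3

Unprimed matrices refer to the fixed system $\theta$. The signals $x_t,e_t,v_t$ refer to the system drawn from the prior. Expectations include that draw.

### C.1 The Hard Family

We first show that the models (5), with unchanged $\Sigma$, arise from systems with the original noise covariances. For small $(\Delta,W)$, put
$$\Sigma_w'=\Pi-\Gamma A\,\Xi A^\top\Gamma^\top\succ0.$$
Then $\Pi$ solves the filtering equation for $(\Gamma A,C,\Sigma_w',\Sigma_\varepsilon)$. Its gain is $\Gamma L$, its innovation covariance is $\Sigma$, and its predictor matrix $\Gamma\Phi$ is stable. Changing the state basis by $\Sigma_w^{1/2}(\Sigma_w')^{-1/2}$ restores the process covariance to $\Sigma_w$. The resulting system lies in $\Theta$, within $O(\|\Delta\|+\|W\|)$ of $\theta$. Regret is unchanged by this transformation, so we calculate in the basis of (5).

Let the entries of $\Delta/\delta$ and $T^{1/3}W$ be independent, with density proportional to $\cos^4(\pi x/2)$ on $[-1,1]$. Write $g_t=\Phi x_t+Ly_t$ and $k=k(\Delta,W)$. Then $v_t=u_t-kg_t$, and
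$$x_{t+1}=\Gamma g_t+(B+\Delta)u_t=g_t+Bu_t+\Delta(u_t-Kg_t)+Wg_t.$$
The regret hypothesis and $Q,R\succ0$ imply $\mathbb E\sum_{t<T}\|z_t\|^2=O(T)$. Every stable filter of $z$ satisfies the same bound.

### C.2 Removing the Terminal Term

Put $\sigma_t=\mathbb E\sum_{s<t}\|v_s\|_H^2$, so that $\sigma_T=O(T)$. Apply (3) at time $t$ and discard the nonnegative costs of later rounds. This gives
$$\overline{\operatorname{Reg}}_T\ge(1-O(\delta))\sigma_t-O(\mathbb E\|x_t\|^2)-O(T-t).$$
By (2) for the sampled system, $\mathbb E\|x_t\|^2=O(1+\sum_{s<t}\lambda^{t-s}\mathbb E\|v_s\|^2)$ for a fixed $\lambda<1$.

Let $j=\lfloor T^{1/8}\rfloor$, and divide the last $j^2$ rounds into $j$ blocks of length $j$. On some block, $1+\sigma_t$ grows by a factor of at most $(1+\sigma_T)^{1/j}=1+o(1)$. Let $T'$ be the end of the first such block. Then
$$\mathbb E\|x_{T'}\|^2=O\big(1+\sigma_{T'}-\sigma_{T'-j}+\lambda^j\sigma_{T'}\big)=O(1)+o(1)\sigma_{T'}.$$
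Consequently,
$$\overline{\operatorname{Reg}}_T\ge(1-o(1))\sigma_{T'}-O(T^{1/4}). \tag{EC.6}$$
Nothing so far requires $L\ne0$. From now on, sums and energy norms run over $t<T'$. In particular, $[\![v]\!]=O(T^{1/4})$.

### C.3 Separating Exploration from Controller Error

Since $u-Kg=v+(k-K)g$, we have $[\![u-Kg]\!]=O(\delta\sqrt T)$. Let $\bar x$ be the predictor state of $\theta$ computed from the data. The difference $d=x-\bar x$ satisfies
$$d_{t+1}=\Phi d_t+\Delta(u_t-Kg_t)+Wg_t,\qquad g_t-\bar f_t=\Phi d_t.$$
Therefore
$$[\![g-\bar f]\!]=O(\delta^2\sqrt T+T^{-1/3}\sqrt T)=O(T^{1/6}). \tag{EC.7}$$

We also have $g_t=Ax_t+Le_t$ and $x_{t+1}=Ug_t+(B+\Delta)(u_t-Kg_t)+Wg_t$. Let $f^\star$ be the drift of $\theta$ under optimal control with the same innovations. Stability gives $[\![g-f^\star]\!]=O(\delta\sqrt T)$. The covariance of $f_t^\star$ converges geometrically to $Z$, and each entry of $\sum_tf^\star_tf_t^{\star\top}$ has variance $O(T)$. With (EC.7) and Cauchy–Schwarz, this yields
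$$\mathbb E\Big\|\sum_t\bar f_t\bar f_t^\top-T'Z\Big\|=O(\delta T). \tag{EC.8}$$

Choose a closed ball of radius $O(\delta)$ around $K$ that contains $k$ throughout the prior support. Let $\bar k$ minimize $\sum_t\|u_t-\bar k\bar f_t\|_H^2$ on this ball, breaking ties by minimum Frobenius norm. It depends only on the data. The projection inequality for a convex set gives
$$\sum_t\|u_t-k\bar f_t\|_H^2\ge\sum_t\|r_t\|_H^2+\sum_t\|(\bar k-k)\bar f_t\|_H^2.$$
By (EC.7), the left side has expectation $\sigma_{T'}+o(\sqrt T)$. Put $Y=H^{1/2}(\bar k-k)Z^{1/2}$. By (EC.8), the last sum has expectation $T'\mathbb E\|Y\|_F^2+O(\delta^3T)$, where $\delta^3T=T^{2/5}$.

Let $a_T$ be the mass of $\mu_T$, and put $b_T=\sqrt T\,\mathbb E\|Y\|_F^2$. Equation (EC.6) shows that both are bounded and that
$$\overline{\operatorname{Reg}}_T/\sqrt T\ge a_T+b_T-o(1). \tag{EC.9}$$

### C.4 Information along Data-Dependent Directions

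We next show that only the residual $r$ can reduce the error $Y$. To do so, we differentiate in directions that preserve the closed loop of the fitted gain $\bar k$.

Fix $D\in\mathbb R^{n\times n}$. For $i\le m$ and $j\le n$, put $\Delta_{ij}=D\iota_j\iota_i^\top H^{1/2}$. Let $\partial_{ij}$ denote differentiation with respect to $(\Delta,W)$, with the data held fixed, in the direction
$$\big(\Delta_{ij},\ -\Delta_{ij}(\bar k-K)\big).$$
Its second component is $O(\delta)$. Lemma 2 gives $\partial_{ij}Y_{ij}=(D^\top\Lambda)_{jj}+O(\delta)$.

Let $\varpi$ be the posterior density of $(\Delta,W)$ given $(z_t)_{t<T'}$. The policy's factors in the likelihood do not depend on the parameter. Thus $\varpi$ is proportional to the prior density times $\exp\{-\frac12\sum_t\|y_t-Cx_t\|_{\Sigma^{-1}}^2\}$. It is twice continuously differentiable and compactly supported.

Given the data, each direction is constant. Integration by parts under the posterior therefore gives
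$$\mathbb E[\partial_{ij}Y_{ij}]=-\mathbb E[Y_{ij}\,\partial_{ij}\log\varpi],\qquad\mathbb E[(\partial_{ij}\log\varpi)^2]=\mathbb E[-\partial_{ij}^2\log\varpi].$$
Summing and applying Cauchy–Schwarz,
$$\{m\operatorname{tr}(D^\top\Lambda)+O(\delta)\}^2\le\mathbb E\|Y\|_F^2\ \sum_{i,j}\mathbb E[-\partial_{ij}^2\log\varpi]. \tag{EC.10}$$
The second derivative has three terms:
$$-\partial_{ij}^2\log\varpi=-\partial_{ij}^2\log(\text{prior})-\sum_te_t^\top\Sigma^{-1}C\,\partial_{ij}^2x_t+\sum_t\|C\,\partial_{ij}x_t\|_{\Sigma^{-1}}^2 .$$

*The prior term.* The negative second derivative of $\log\cos^4(\pi x/2)$ is $\pi^2\sec^2(\pi x/2)$, which has finite prior mean. The two components of the direction are $O(1)$ and $O(\delta)$. This term therefore has expectation $O(\delta^{-2}+\delta^2T^{2/3})=o(\sqrt T)$.

*The innovation term.* This is a quadratic form in the direction. The entries of its matrix are sums $\sum_te_t^\top\Sigma^{-1}C\ddot x_t$, where $\ddot x_t$ is a second partial derivative in fixed coordinates. Each $\ddot x_t$ is a stable filter of past data. Given the parameter, each sum is a martingale. Hence each entry has mean zero and second moment $O(T)$. The direction is within $O(\delta)$ of the deterministic vector $(\Delta_{ij},0)$, so this term has expectation $O(\delta\sqrt T)$.

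*The information term.* Since $\partial_{ij}\Gamma=-\Delta_{ij}\bar k$,
$$\partial_{ij}x_{t+1}=\Gamma\Phi\,\partial_{ij}x_t+\Delta_{ij}(u_t-\bar kg_t).$$
Now $\Gamma\Phi=\Phi+O(\delta)$ and $[\![r]\!]=O(T^{1/4})$. By (EC.7),
$$[\![C\,\partial_{ij}x-F(q)\Delta_{ij}r]\!]=o(T^{1/4}).$$
The sequence $F(q)\Delta_{ij}r$ is the scalar signal $(H^{1/2}r)_i$ passed through the $j$th column of $F(q)D$. Extend $r$ by zero, apply Parseval's identity, and sum over $i$ and $j$. The total expectation of the information terms is at most
$$\sqrt T\,\{\operatorname{tr}(D^\top M(\mu_T)D)+o(1)\}.$$

Substituting the three bounds into (EC.10) gives, for every fixed $D$,
$$m^2\{\operatorname{tr}(D^\top\Lambda)\}^2\le b_T\operatorname{tr}(D^\top M(\mu_T)D)+o(1). \tag{EC.11}$$

### C.5 Passing to the Limit

Suppose $\mu_T\to a\nu$. Pass to a further subsequence on which $\overline{\operatorname{Reg}}_T/\sqrt T$ converges to its lower limit and $b_T\to b$. Then (EC.11) gives
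$$m^2\{\operatorname{tr}(D^\top\Lambda)\}^2\le ab\operatorname{tr}(D^\top M(\nu)D)\qquad\text{for every }D.$$
Since $L\ne0$, we have $\Lambda\ne0$, and taking $D=\Lambda$ shows that $a,b>0$. With $\tau=\operatorname{tr}(D^\top\Lambda)$, the objective in (6) is at most $2\tau-m^2\tau^2/(ab)\le ab/m^2$. Hence $b\ge m^2\Psi(\nu)/a$. Substituting into (EC.9) proves (8). ∎
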